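\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Guarded Anon: The Price of Extrapolating Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Anon optimizer of Zhang et al.\ divides the momentum by the power $\gamma/2$ of a delayed second-moment estimate, and it converges for every real $\gamma$. However, its guarantees grow polynomially in $1/\epsilon$, where the stabilizer $\epsilon$ is $10^{-16}$ in practice, and its regret bound requires vanishing momentum. We show that Anon has no non-convex guarantee uniform in $\epsilon$ for any $\gamma\ne0$. We then add a guard that refreshes a coordinate early when its estimate has become too small. With constant momentum and uniformly in $\epsilon$, the guarded method has regret $O(\sqrt T)$ for $0\le\gamma<2$ and sublinear regret for all $\gamma\ge0$. On non-convex problems its average squared gradient is $O(T^{-1/2})$ for $0\le\gamma<1$ and $O(T^{-1/(2+|\gamma|)})$ for all $\gamma<0$, again uniformly in $\epsilon$. For $\gamma>1$ the previous rate $\epsilon^{-\gamma}\ln T/\sqrt T$ improves to $\epsilon^{1-\gamma}/\sqrt T$. The non-convex rates persist in probability under finite variance alone. Lower bounds for a broad class of power pre-conditioners show that these uniform rates are optimal in the class, and that no uniform guarantee exists for regret when $\gamma<0$ or for stationarity when $\gamma>1$.
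\end{abstract}

\section{Introduction}

SGD and Adam \citep{kingma} differ in how strongly their steps react to the scale of past gradients. If the update is divided by the power $\gamma/2$ of a second-moment estimate, SGD has $\gamma=0$, Adam has $\gamma=1$, and Padam \citep{padam} covers the interval between them. \citet{anon} call this exponent the adaptivity and report gains outside the interval, with $\gamma<0$ on convolutional networks and $\gamma>1$ on generative models. Their optimizer, Anon, comes with convex and non-convex convergence theorems for every real $\gamma$. The dependence on the horizon $T$ in those theorems is the same for all $\gamma$, so any cost of leaving $[0,1]$ is hidden in the constants. \emph{What does extrapolating adaptivity cost, and how much of that cost can be avoided?}

The constants are too large to ignore. They are powers of $1/\epsilon$, where $\epsilon$ is the number added to the second moment for numerical safety. Take gradients of unit scale and the values $\gamma=1.1$, $\epsilon=10^{-16}$ used for GPT-2 by \citet{anon}. Their non-convex bound then carries the factor $\epsilon^{-\gamma}\approx4\cdot10^{17}$. They list the growth of these constants as a limitation.

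A sharper analysis of Anon cannot remove this dependence. Anon freezes its pre-conditioner on blocks of doubling length, and a coordinate that was quiet in the past can receive an unsuitable step size for half of the run. We add a \textbf{guard}: when the gradient energy seen in the current block exceeds twice what the frozen estimate predicts, that coordinate is refreshed. The worst-case factor $\epsilon^{-\gamma}$ is then replaced by the integral $\int_\epsilon^2x^{-\gamma}\,dx$, which is below $400$ in the example above.

We make three contributions, summarized in Table~\ref{tab:rates}.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Improved Guarantees for Every Real Adaptivity.} Guarded Anon works with constant momentum, any fixed $\beta_2$, and no knowledge of $T$. Its regret is sublinear uniformly in $\epsilon$ for all $\gamma\ge0$, and its non-convex rate is uniform in $\epsilon$ for all $\gamma<1$ (Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}).
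\item \textbf{Lower Bounds for Power Pre-conditioners.} Within a class that contains Anon and the power versions of Adam and AMSGrad, the regret bound is optimal jointly in $T$, $\epsilon$ and the learning rate for every $\gamma\ne2$. The non-convex bound is optimal in $T$ and $\epsilon$ for every $\gamma<1$, and on an explicit range of horizons for $1<\gamma<2$ (Theorem~\ref{thm:lower}).
\item \textbf{A Separation from the Original Method.} For unmodified Anon we remove the decaying momentum and the leading factor $\ln T$ from the earlier theorems. We also prove that a polynomial dependence on $1/\epsilon$ remains for every $\gamma\ne0$ (Theorem~\ref{thm:plain}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Orders in $T$ and $\epsilon$, with all other parameters fixed. The earlier regret bound needs decaying momentum. Ours holds for constant momentum.}
\label{tab:rates}
\vspace{4pt}
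\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Criterion & Adaptivity & \citet{anon} & Guarded Anon\\
\midrule
Regret $R_T$ & $\gamma<0$ & $\epsilon^{-|\gamma|/2}\sqrt T$ & $\epsilon^{-|\gamma|/2}\sqrt T$\\
& $0\le\gamma<2$ & $\epsilon^{-\gamma/2}\sqrt T$ & $\sqrt T$\\
& $\gamma=2$ & $\epsilon^{-1}\sqrt T$ & $\sqrt T\,\ln(2\min\{T,1/\epsilon\})$\\
& $\gamma>2$ & $\epsilon^{-\gamma/2}\sqrt T$ & $\min\{\epsilon^{1-\gamma/2}\sqrt T,\ T^{1-1/(2\gamma-2)}\}$\\
\midrule
Stationarity $S_T$ & $\gamma<0$ & $\epsilon^{-|\gamma|/2}\ln T/\sqrt T$ & $\min\{\epsilon^{-|\gamma|/2}/\sqrt T,\ T^{-1/(2+|\gamma|)}\}$\\
& $0\le\gamma<1$ & $\epsilon^{-\gamma}\ln T/\sqrt T$ & $1/\sqrt T$\\
& $\gamma=1$ & $\epsilon^{-1}\ln T/\sqrt T$ & $\ln(2/\epsilon)/\sqrt T$\\
& $\gamma>1$ & $\epsilon^{-\gamma}\ln T/\sqrt T$ & $\epsilon^{1-\gamma}/\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

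\subsection{Review of the Anon Frame}

Operations on vectors are coordinate-wise, and $\gamma_\pm=\max\{\pm\gamma,0\}$. Fix $\gamma\in\R$, $\beta\in[0,1)$, $\eta>0$ and $\epsilon\in(0,1]$. Starting from $m_0=0$, all methods in this paper take the form
\begin{equation}\label{eq:frame}
m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad
\alpha_t=\eta_t\,v_t^{-\gamma/2},\qquad
\theta_{t+1}=\Pi_t(\theta_t-\alpha_tm_t).
\end{equation}
Here $\eta_t=\eta/\sqrt t$, the positive vector $v_t$ is computed from $g_1,\dots,g_t$, and $\Pi_t$ projects onto the feasible set $\F\subseteq\R^d$ in the norm $\|x\|_t^2=\sum_ix_i^2/\alpha_{t,i}$.

A \emph{block} is a set of times $\{n,\dots,2n-1\}$ with $n=2^k$. At time $2^k$, Anon forms $\sigma_k$, which is $\epsilon$ plus the bias-corrected moving average, with parameter $\beta_2\in[0,1)$, of $g_s^2$ over $2^{k-1}<s\le2^k$. Its incremental delay update then sets
\begin{equation}\label{eq:idu}
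w_0=\sigma_0^\gamma,\qquad w_k=\tfrac12(w_{k-1}+\sigma_k^\gamma),\qquad p_k=w_k^{1/\gamma},
\end{equation}
and uses $v_t=p_k$ throughout the block. For $\gamma=0$ the value of $v_t$ is irrelevant, and we put $p_k=\sigma_k$.

We study the two settings of \citet{anon}, with a weaker noise assumption in the second.
\begin{itemize}[leftmargin=2.4em,itemsep=2pt]
\item[(C)] $\F$ is closed and convex with $\ell_\infty$-diameter at most $D$, and $\theta_1\in\F$. The losses $f_t$ are convex, $g_t\in\partial f_t(\theta_t)$ and $\|g_t\|_\infty\le1$. The regret is $R_T=\sup_{\theta^*\in\F}\sum_{t\le T}[f_t(\theta_t)-f_t(\theta^*)]$.
\item[(N)] $\F=\R^d$, $\nabla f$ is $L$-Lipschitz, and $\sup f-\inf f\le\Delta$. With $\E_{t-1}$ the expectation given the past, $\E_{t-1}g_t=\nabla f(\theta_t)$ and $\E_{t-1}g_{t,i}^2\le1$ for all $i$. The stationarity measure is $S_T=\frac1T\sum_{t\le T}\E\|\nabla f(\theta_t)\|^2$.
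\end{itemize}
The unit gradient scale is a normalization. For scale $G$, dividing the losses by $G$ and replacing $(\epsilon,\eta,L,\Delta)$ by $(\epsilon/G^2,\eta G^{1-\gamma},L/G,\Delta/G)$ leaves the iterates unchanged. Since $\|\nabla f\|^2\le2L\Delta$, the moment condition in (N) amounts to bounded variance. \citet{anon} assume $\|g_t\|_\infty\le1$ there.

\subsection{The Guarantees of Existing Optimizers}

The closest results are Theorems~3.2 and~3.4 of \citet{anon}, whose orders appear in Table~\ref{tab:rates}. Their proofs bound $v_t^{-\gamma/2}$ by its extreme values, and the ratio of these is of order $\epsilon^{-|\gamma|/2}$. With constant momentum their regret bound is linear in $T$.

Other analyses treat particular exponents. Those of Padam \citep{padam,zhou} cover $\gamma\in[0,1]$. At $\gamma=1$, the regret of AdaGrad \citep{duchi,mcmahan} needs no stabilizer \citep{agarwal}, and \citet{alacaoglu} prove regret bounds with constant momentum for the AMSGrad and AdamNC methods of \citet{reddi}. In the non-convex case, \citet{defossez} obtain a logarithmic dependence on $\epsilon$ for AdaGrad and Adam. More recently, \citet{jin} analyze Adam with $\beta_2=1-1/T$ under second-moment assumptions, and \citet{dereich} prove bounds uniform in $\epsilon$ for RMSProp under a Polyak--\L ojasiewicz inequality and non-degenerate gradient samples. SAdam \citep{sadam} uses $\gamma=2$, for strongly convex losses and steps of order $1/t$. We claim no new order of convergence at $\gamma=0$ or $\gamma=1$. Outside $[0,1]$, we know of no earlier guarantee in (C) or (N) that is uniform in $\epsilon$, and of no matching lower bound.

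Several of our tools are borrowed. We handle momentum by the summation by parts of \citet{alacaoglu}. Recomputing a statistic only when it has doubled is the rare-switching idea used by \citet{abbasi}. The harm done by an outdated second moment was identified by \citet{shazeer}, who respond by clipping the update. Bounded function values have been used before to avoid logarithmic factors \citep{storm}, and stopping-time arguments are common in analyses of Adam \citep{jin}. Building a hard function around a prescribed trajectory follows \citet{cartis} and \citet{drori}.

\section{Sharp Rates over All Real Numbers}

\subsection{The Guarded Optimizer}

Algorithm~\ref{alg:guard} adds lines~\ref{line:r} and~\ref{line:guard} to Anon. The vector $r$ accumulates the energy of the current block. If the guard never fires, the iterates are those of Anon.

\begin{algorithm}[h]
\caption{Guarded Anon}\label{alg:guard}
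\begin{algorithmic}[1]
\Require $\eta,\beta,\beta_2,\epsilon,\gamma$, initial point $\theta_1$, $m_0=0$
\For{$t=1,2,\dots$}
\State observe $g_t$ and set $m_t\gets\beta m_{t-1}+(1-\beta)g_t$
\If{$t=2^k$ for an integer $k\ge0$}
\State $n\gets t$,\quad $r\gets\epsilon$,\quad $v\gets p_k$ from \eqref{eq:idu}
\EndIf
\State $r\gets r+\max\{g_t^2,m_t^2\}/n$\label{line:r}
\State $v_i\gets r_i$ for every coordinate $i$ with $r_i>2v_i$\label{line:guard}
\State $v_t\gets v$,\quad $\theta_{t+1}\gets\Pi_t(\theta_t-\eta_tv_t^{-\gamma/2}m_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The guard preserves adaptivity. \citet{anon} measure it as the logarithmic derivative of $v_t^{\gamma/2}$ under a rescaling of all past gradients. After the guard has fired in a block, and away from ties in line~\ref{line:guard}, this derivative is $\gamma(1-\epsilon/v_t)$.

We call the values taken by one coordinate of $v_t$ within one block its \emph{levels}. For $\lambda\in[\epsilon,1]$ and $\rho\in\R$, let
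\[
I_\lambda(\rho)=\int_\lambda^2x^{-\rho}\,dx .
\]
This is of order $1$ for $\rho<1$, equals $\ln(2/\lambda)$ for $\rho=1$, and is of order $\lambda^{1-\rho}$ for $\rho>1$. It is always at least $2^{-|\rho|}$.

\begin{lemma}\label{lem:levels}
Fix a block $\{n,\dots,2n-1\}$ and a coordinate of Algorithm~\ref{alg:guard}, and omit the coordinate index.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $v_t\ge\epsilon$, and for $t>n$ either $v_t=v_{t-1}$ or $v_t>2v_{t-1}$.
\item $\sum_{s=n}^t\max\{g_s^2,m_s^2\}\le2nv_t$.
\item For $M\ge2$, the sum of $v^{1-\rho}$ over the levels $v\in[\lambda,M]$ is at most $CI_\lambda(\rho)$, where $C$ depends only on $\rho$ and, polynomially, on $M$.
\item If $|g_s|\le1$ for all $s$, then $v_t\le2$. Under (N), $\E v_t\le C$ with $C$ depending only on $\gamma$.
\end{enumerate}
\end{lemma}

Part (b) is the purpose of the guard. For $\gamma>0$ a small level gives a large step size, but it can be applied only to a proportionally small amount of gradient energy. By (a) and (d), with bounded gradients each coordinate needs at most $\log_2(2/\epsilon)$ extra power evaluations per block. The lemma is proved in Appendix~\ref{app:levels}.

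\subsection{Guarded Delay Update}

The next two theorems are the main results. Their proofs are in Appendices~\ref{app:convex} and~\ref{app:nonconvex}. The threshold $\lambda$ and the cutoff $M$ belong to the analysis and are not inputs to the algorithm.

\begin{theorem}[Online convex optimization]\label{thm:convex}
Assume (C). For every $\gamma\in\R$, $T\ge1$ and $\lambda\in[\epsilon,1]$, Algorithm~\ref{alg:guard} satisfies
\[
R_T\le\frac{Cd}{1-\beta}\left[\Big(\frac{D^2}{\eta}\,\epsilon^{-\gamma_-/2}+\eta\,I_\lambda(\gamma/2)\Big)\sqrt T+DT\sqrt\lambda\;\1_{\lambda>\epsilon}\right],
\]
where $C$ depends only on $\gamma$.
\end{theorem}

\begin{corollary}\label{cor:convex}
The regret bounds in Table~\ref{tab:rates} hold. In particular, uniformly in $\epsilon$, the regret is $O(\sqrt T)$ for $0\le\gamma<2$ and $O(T^{1-1/(2\gamma-2)})$ for $\gamma>2$.
\end{corollary}

\begin{theorem}[Non-convex stochastic optimization]\label{thm:nonconvex}
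Assume (N), and put
\[
K=\frac\Delta\eta+\frac d{1-\beta}\Big(L\eta\,I_\epsilon(\gamma)+I_\epsilon\big(\tfrac{1+\gamma}2\big)\Big).
\]
For $M\ge2$ let $\chi_t=\1\{\|v_t\|_\infty\le M\}$ and $\chi_0=1$. For every $\gamma\in\R$, $T\ge1$ and $\lambda\in[\epsilon,1]$, Algorithm~\ref{alg:guard} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\big[\chi_{t-1}\|\nabla f(\theta_t)\|^2\big]\le C\,\Psi,
\qquad
\Psi=\frac{\lambda^{-\gamma_-/2}K}{\sqrt T}+d\lambda\,\1_{\lambda>\epsilon},
\end{equation}
where $C$ depends only on $\gamma$ and, polynomially, on $M$.
\end{theorem}

\begin{corollary}\label{cor:nonconvex}
If $\|g_t\|_\infty\le1$ for all $t$, then $S_T\le C\Psi$ with $C$ depending only on $\gamma$, and the stationarity bounds in Table~\ref{tab:rates} hold. Under (N) alone, let $\hat t$ be an independent uniform index in $\{1,\dots,T\}$ and let $\zeta\in(0,1)$. Then $\|\nabla f(\theta_{\hat t})\|^2\le\mathrm{poly}(d/\zeta)\,\Psi$ with probability at least $1-\zeta$, for a polynomial depending only on $\gamma$.
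\end{corollary}

\paragraph{Comparison with the Earlier Bounds}
For $\gamma\ge0$, the integrals $I_\epsilon(\gamma/2)$ and $I_\epsilon(\frac{1+\gamma}2)$ are $O(\epsilon^{-\gamma/2})$ and $I_\epsilon(\gamma)$ is $O(\epsilon^{-\gamma})$. For $\gamma<0$ all three are $O(1)$. With $\lambda=\epsilon$, each term of our bounds is therefore at most a constant times a term of the corresponding bound of \citet{anon}. Appendix~\ref{app:nonconvex} also covers bias-corrected momentum, the other polynomial schedules in their non-convex theorem, and objectives that are unbounded above.

\subsection{How Adaptivity Limits Optimizers}

The remaining losses in Table~\ref{tab:rates} can be traced to the exponent itself. We show this for a class defined only by its behavior on gradients of constant magnitude.

\begin{definition}
A method of the form \eqref{eq:frame} is \emph{calibrated} if $v_{t,i}=s^2+\epsilon$ whenever $|g_{1,i}|=\dots=|g_{t,i}|=s$.
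\end{definition}

Anon is calibrated. So is Algorithm~\ref{alg:guard}, because $r\le s^2+\epsilon$ on such sequences and the guard never fires. The class also contains every method whose $v_t$ is $\epsilon$ plus a bias-corrected moving average of $g^2$, a running mean, or a running maximum of these. These are the power versions of Adam, AdaGrad and AMSGrad.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix a calibrated method. Each bound below holds on some instance with $d\le2$, $\|g_t\|_\infty\le1$, and either $D=2$, or $\Delta\le3$ and $L\le C$. The constants $c,C>0$ depend only on $\gamma$ and $\beta$.
\begin{enumerate}[label=(\alph*)]
\item Let $T$ be even and $\omega=\eta/\sqrt T$. Put $\Phi=\omega$ if $\gamma\le2$, and $\Phi=\min\{\omega\epsilon^{1-\gamma/2},\omega^{1/(\gamma-1)}\}$ if $\gamma>2$. Then
\[
R_T\ge cT\min\Big\{1,\ \frac{\epsilon^{-\gamma_-/2}}{\eta\sqrt T}+\Phi\Big\}.
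\]
\item For every $T$, $S_T\ge c_\eta\min\{\epsilon^{-\gamma_-/2}T^{-1/2},\,T^{-1/(2+\gamma_-)}\}$, where $c_\eta>0$ depends only on $\gamma$ and $\eta$.
\item Let $\gamma>1$, let $\epsilon\le\epsilon_0(\gamma)$ be small enough, and let $T\le\eta^2\epsilon^{-\gamma}$. Put $q=\eta\epsilon^{1-\gamma}/\sqrt T$. Then $S_T\ge1$ if $q\ge1$, and otherwise
\[
S_T\ge\tfrac12\min\big\{q,\ (16\eta^2\ln(eT))^{-1}\big\}.
\]
Moreover, for each $T$ and all sufficiently small $\epsilon$, every $\eta>0$ admits an instance with $S_T\ge1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\gamma\neq2$, part (a) matches the smaller of Theorem~\ref{thm:convex} and the trivial bound $dDT$. To see this, take $\lambda=\epsilon$ for $\gamma<2$, and $\lambda=\max\{\epsilon,\omega^{2/(\gamma-1)}\}$ for $\gamma>2$ and $\omega\le1$. For fixed $\eta$, part (b) matches Corollary~\ref{cor:nonconvex} for every $\gamma<1$. Part (c) matches it when $\epsilon^{2-2\gamma}\ln^2(eT)\lesssim T\lesssim\epsilon^{-\gamma}$, a non-empty range for $1<\gamma<2$ and small $\epsilon$.

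\paragraph{The Two Directions of Extrapolation}
Both obstructions come from a coordinate with tiny gradients. For $\gamma<0$ such a coordinate is almost frozen. This is harmless for stationarity while its gradient stays tiny, but a constraint can tie it to other coordinates and freeze them too. For $\gamma>1$ it takes long steps. These add little regret, since its gradients are tiny, but in a non-convex landscape they can undo the progress of the other coordinates.

\subsection{Anon without the Guard}

\begin{theorem}\label{thm:plain}
Consider unmodified Anon with constant $\beta$ and $\|g_t\|_\infty\le1$.
\begin{enumerate}[label=(\alph*)]
\item For a constant $C$ depending only on $\gamma$, under (C) and (N) respectively,
\begin{align*}
R_T&\le\frac{Cd}{1-\beta}\Big(\frac{D^2}\eta\epsilon^{-\gamma_-/2}+\eta\epsilon^{-\gamma_+/2}\Big)\sqrt T,\\
S_T&\le\frac{C\epsilon^{-\gamma_-/2}}{1-\beta}\Big(\frac{\Delta/\eta+dL\eta\epsilon^{-\gamma_+}}{\sqrt T}+\frac{d\epsilon^{-\gamma_+/2}\ln(eT)}T\Big).
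\end{align*}
\item Let $\gamma>0$ and $T=2n-1$, where $n\ge4$ is a power of two. Some instance has $R_T\ge c\min\{T,\eta\epsilon^{-\gamma/2}\sqrt T\}$, with $c>0$ depending only on $\beta$. If $T\le(1-\beta)^2\eta^2\epsilon^{-\gamma}$, some instance has $S_T\ge2/7$.
\item Let $\gamma<0$ and $T\le2\epsilon^{-|\gamma|/2}/\eta$. Some instance has $S_T\ge1/8$.
\end{enumerate}
The instances are one-dimensional, and $D$, $L$, $\Delta$ are absolute constants.
\end{theorem}

The proof is in Appendix~\ref{app:plain}. Thus, at arbitrarily large horizons and for small enough $\epsilon$, Anon has linear regret for every $\gamma>0$ and constant stationarity error for every $\gamma\ne0$. The guard removes the first failure for all $\gamma>0$ and the second for all $\gamma<1$.

\section{Conclusion}

A two-line guard replaces the worst-case powers of $1/\epsilon$ in the analysis of Anon by integrals over the levels of the pre-conditioner. The resulting bounds show where extrapolation has a worst-case price. Regret keeps its optimal order up to, but not including, $\gamma=2$, twice the adaptivity of Adam. Non-convex convergence survives the limit $\epsilon\to0$ for every negative adaptivity, at the exact rate $T^{-1/(2+|\gamma|)}$. For regret with $\gamma<0$ and stationarity with $\gamma>1$, every calibrated method needs its stabilizer.

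\appendix
\section*{Appendix}

\section{Limitations and Future Work}

The bounds uniform in $\epsilon$ concern the guarded method, and Theorem~\ref{thm:plain} shows that they fail for the original. We report no experiments. The lower bounds apply to calibrated methods with the schedule $\eta/\sqrt t$, and their instances may depend on $T$ and on the hyperparameters.

Three questions about sharpness remain open. We do not show that the logarithms at $\gamma=1$ and $\gamma=2$ are necessary. For $\gamma>1$ and $T>\eta^2\epsilon^{-\gamma}$, we do not determine the best power of $\epsilon$ in the non-convex rate. Under finite variance alone, our guarantee is in probability, and we have not optimized its dependence on the confidence level or the dimension.

\section{Lemma~\ref{lem:levels} in main paper}\label{app:levels}

\begin{proof}
For $\gamma\ne0$, unrolling \eqref{eq:idu} gives $p_k=(\sum_{j\le k}\pi_j\sigma_j^\gamma)^{1/\gamma}$, with weights that sum to one and satisfy $0<\pi_j\le2^{j-k}$. Hence $\epsilon\le p_k\le\max_j\sigma_j$, and this also holds for $\gamma=0$. Line~\ref{line:guard} changes $v$ only to more than twice its value, and afterwards $r\le2v$. This proves (a) and (b).

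For (c), the intervals $[v,2v)$ attached to distinct levels are disjoint by (a), and they lie in $[\lambda,2M]$. Also $v^{1-\rho}\le2^{|\rho|}\int_v^{2v}x^{-\rho}dx$. The sum is thus at most $2^{|\rho|}(I_\lambda(\rho)+(2M)^{1+|\rho|})$, and we conclude with $I_\lambda(\rho)\ge2^{-|\rho|}$.

For (d), bounded gradients give $|m_s|\le1$ and $\sigma_j\le2$. They also give $r\le2$, because a block has $n$ steps. Hence $v_t\le2$. In general $v_t\le p_k+r_t$, where $r_t$ is the value of $r$ at time $t$. Under (N), Jensen's inequality gives $\E m_s^2\le1$, so $\E r_t\le3$, and $\E\sigma_j\le2$. If $\gamma\le1$, then $p_k$ is at most a convex combination of the $\sigma_j$, by the power mean inequality. If $\gamma>1$, then $p_k\le\sum_j2^{(j-k)/\gamma}\sigma_j$ by subadditivity of $x^{1/\gamma}$. In both cases $\E p_k\le C$.
\end{proof}

\paragraph{Notation for the remaining proofs}
Put $\bar\beta=\beta/(1-\beta)$ and $u_t=\theta_t-\theta_{t+1}$. The momentum recursion can be written as
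\begin{equation}\label{eq:mom}
g_t=m_t+\bar\beta(m_t-m_{t-1}).
\end{equation}
For a block starting at $n\le T$, let $n'=\min\{2n-1,T\}$. On this block $\eta/\sqrt{2n}\le\eta_t\le\eta/\sqrt n$. Over all such blocks, $\sum\sqrt n\le4\sqrt T$ and $\sum n\le2T$.

\section{Theorem~\ref{thm:convex} in main paper}\label{app:convex}

\begin{lemma}\label{lem:regret}
Assume (C). For arbitrary positive $\alpha_t$, with the convention $1/\alpha_0=0$, the iteration \eqref{eq:frame} satisfies
\[
R_T\le\frac{D^2}2\sum_{t,i}\Big(\frac1{\alpha_{t,i}}-\frac1{\alpha_{t-1,i}}\Big)_++\frac1{1-\beta}\sum_{t,i}\min\{\alpha_{t,i}m_{t,i}^2,\,2D|m_{t,i}|\}+\bar\beta dD .
\]
\end{lemma}

\begin{proof}
Fix $\theta^*\in\F$ and put $e_t=\theta_t-\theta^*$. By convexity it suffices to bound $\sum_t\ip{g_t}{e_t}$. By \eqref{eq:mom}, summation by parts and $m_0=0$,
\begin{equation}\label{eq:parts}
\sum_{t=1}^T\ip{g_t}{e_t}=\sum_{t=1}^T\ip{m_t}{e_{t+1}}+\frac1{1-\beta}\sum_{t=1}^T\ip{m_t}{u_t}+\bar\beta\ip{m_T}{e_{T+1}}.
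\end{equation}
The last term is at most $\bar\beta dD$. The optimality condition of the projection is
\[
\ip{m_t-u_t/\alpha_t}{\theta-\theta_{t+1}}\ge0\qquad\text{for all }\theta\in\F.
\]
With $\theta=\theta^*$ it gives $\ip{m_t}{e_{t+1}}\le\ip{u_t/\alpha_t}{e_{t+1}}\le\frac12(\|e_t\|_t^2-\|e_{t+1}\|_t^2)$. Summing over $t$ and using $|e_{t,i}|\le D$ yields the first term of the lemma. With $\theta=\theta_t$ it gives $\|u_t\|_t^2\le\ip{m_t}{u_t}$. Therefore
\[
\ip{m_t}{u_t}\le\sum_i\Big(2m_{t,i}u_{t,i}-\frac{u_{t,i}^2}{\alpha_{t,i}}\Big)\le\sum_i\min\{\alpha_{t,i}m_{t,i}^2,\,2D|m_{t,i}|\},
\]
by completing the square and by $|u_{t,i}|\le D$. Substitute into \eqref{eq:parts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We bound the two sums of Lemma~\ref{lem:regret} for one coordinate and one block. All levels lie in $[\epsilon,2]$.

Consider the first sum. Its term at $t=n$ is at most $1/\alpha_n$. If $\gamma\ge0$, then $1/\alpha_t$ is non-decreasing on the block, so the block contributes at most $1/\alpha_{n'}\le C\sqrt n/\eta$. If $\gamma<0$, then $v_t^{\gamma/2}$ is non-increasing and at most $\epsilon^{\gamma/2}$. Each term with $t>n$ is then at most $\epsilon^{\gamma/2}(1/\eta_t-1/\eta_{t-1})$, and the block contributes at most $\epsilon^{\gamma/2}\sqrt{2n}/\eta$.

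Consider the second sum. Lemma~\ref{lem:levels}(b), applied at the last time a level $v$ is used, shows that the sum of $m_t^2$ over the times at that level is at most $2nv$. By Lemma~\ref{lem:levels}(c), the levels $v\ge\lambda$ contribute at most
\[
\sum_{v\ge\lambda}\frac\eta{\sqrt n}\,v^{-\gamma/2}\cdot2nv\le C\eta\sqrt n\,I_\lambda(\gamma/2).
\]
Times with $v_t<\lambda$ exist only if $\lambda>\epsilon$. They form an initial part of the block, on which $\sum m_t^2\le2n\lambda$. By Cauchy--Schwarz they contribute at most $2D\sum|m_t|\le2Dn\sqrt{2\lambda}$.

Now sum over coordinates and blocks. The term $\bar\beta dD$ is absorbed, because $2D\le D^2/\eta+\eta$ and $I_\lambda(\gamma/2)\ge2^{-|\gamma|/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Take $\lambda=\epsilon$ for $\gamma<2$, and $\lambda=\max\{\epsilon,T^{-1/(\gamma-1)}\}$ for $\gamma\ge2$.
\end{proof}

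\section{Theorem~\ref{thm:nonconvex} in main paper}\label{app:nonconvex}

Write $\nabla_t=\nabla f(\theta_t)$. Under (N), $\|\nabla_t\|_\infty\le1$ and $u_t=\alpha_tm_t$.

\begin{lemma}\label{lem:descent}
Assume (N). For arbitrary positive $\alpha_t$, on every sample path and for all $1\le n<\tau$,
\begin{align*}
\sum_{t=n+1}^\tau\ip{\nabla_t}{\alpha_tg_t}\le{}&f(\theta_{n+1})-f(\theta_{\tau+1})+\frac L{1-\beta}\sum_{t=n+1}^\tau\|u_t\|^2\\
&+\bar\beta\Big(\|u_n\|_1+\|u_\tau\|_1+\sum_{t=n+1}^\tau\|(\alpha_{t-1}-\alpha_t)m_{t-1}\|_1\Big).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $\alpha_tg_t=u_t+\bar\beta(u_t-u_{t-1})+\bar\beta(\alpha_{t-1}-\alpha_t)m_{t-1}$. For the first part, smoothness gives $\ip{\nabla_t}{u_t}\le f(\theta_t)-f(\theta_{t+1})+\frac L2\|u_t\|^2$. For the second,
\[
\sum_{t=n+1}^\tau\ip{\nabla_t}{u_t-u_{t-1}}=\ip{\nabla_\tau}{u_\tau}-\ip{\nabla_{n+1}}{u_n}+\sum_{t=n+1}^{\tau-1}\ip{\nabla_t-\nabla_{t+1}}{u_t},
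\]
and $\ip{\nabla_t-\nabla_{t+1}}{u_t}\le L\|u_t\|^2$. Bound the remaining inner products using $\|\nabla_t\|_\infty\le1$, and note that $\frac12+\bar\beta\le\frac1{1-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Fix a block. Sums over $t$ run over $n<t\le n'$ unless stated otherwise. When we treat one coordinate we omit its index, and $\sum_v$ runs over its levels that are at most $M$. Put $J=I_\epsilon(\frac{1+\gamma}2)$. Lemma~\ref{lem:levels}(c) gives, on every path,
\begin{equation}\label{eq:sums}
\sum_vv^{1-\gamma}\le CI_\epsilon(\gamma),\qquad\sum_vv^{(1-\gamma)/2}\le CJ.
\end{equation}

\emph{Step 1: a pathwise bound.}
Since $v_t$ is non-decreasing on the block, the times $t\in(n,n']$ with $\chi_t=1$ form an interval $(n,\tau]$. Suppose it is non-empty. All levels used in $[n,\tau]$ are then at most $M$. For one coordinate, Lemma~\ref{lem:levels}(b) gives
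\begin{equation}\label{eq:steps}
\sum_{t=n}^\tau u_t^2\le2\eta^2\sum_vv^{1-\gamma},
\qquad
\max\{|u_t|,|\alpha_tg_t|\}\le\sqrt2\,\eta\,v_t^{(1-\gamma)/2}.
\end{equation}
Next we bound $|\alpha_{t-1}-\alpha_t||m_{t-1}|$, using $|m_{t-1}|\le\sqrt{2nv_{t-1}}\le\sqrt{2nv_t}$. If $v_t=v_{t-1}=v$, it is at most $(\eta_{t-1}-\eta_t)\sqrt{2n}\,v^{(1-\gamma)/2}$, and these terms sum to at most $\sqrt2\eta v^{(1-\gamma)/2}$ for each level. If the level changes, it is at most $\sqrt2\eta(v_{t-1}^{(1-\gamma)/2}+v_t^{(1-\gamma)/2})$. Each level is entered at most once and left at most once, so the total over $(n,\tau]$ is at most $3\sqrt2\eta\sum_vv^{(1-\gamma)/2}$. Lemma~\ref{lem:descent} and \eqref{eq:sums} now give
\begin{equation}\label{eq:path}
\sum_t\chi_t\ip{\nabla_t}{\alpha_tg_t}\le C\eta K.
\end{equation}
This is trivially true if the interval is empty.

\emph{Step 2: the correlation between $\alpha_t$ and $g_t$.}
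Fix a coordinate. Let $Q_t$ be the event that $\chi_t=1$ and that $v_t=v_{t-1}$ in this coordinate. Define
\[
a_t=\E_{t-1}[g_t\1_{Q_t}],\qquad b_t=\E_{t-1}[g_t\1_{Q_t^c}],\qquad\text{so that }\nabla_t=a_t+b_t.
\]
Note that $a_t=0$ when $\chi_{t-1}=0$. By Jensen's inequality, Cauchy--Schwarz and (N),
\begin{equation}\label{eq:ab}
a_t^2\le\E_{t-1}[g_t^2\1_{Q_t}],\qquad b_t^2\le\Prob_{t-1}(Q_t^c).
\end{equation}
The contribution of this coordinate to the left side of \eqref{eq:path} is
\[
\sum_t\eta_tv_{t-1}^{-\gamma/2}\,\nabla_t\,g_t\1_{Q_t}+\sum_t\chi_t\1_{v_t\ne v_{t-1}}\nabla_t\,\alpha_tg_t .
\]
The second sum has at most one term per level, so its absolute value is at most $C\eta J$ by \eqref{eq:sums} and \eqref{eq:steps}. The first sum is integrable, because $v_{t-1}\in[\epsilon,M]$ on $Q_t$. Its expectation is $\E\sum_t\eta_tv_{t-1}^{-\gamma/2}(a_t^2+a_tb_t)$. For the cross term, the AM--GM inequality gives
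\[
\eta_tv_{t-1}^{-\gamma/2}|a_tb_t|\le\frac\eta2\,\chi_{t-1}\Big(\frac1n\,v_{t-1}^{-(1+\gamma)/2}a_t^2+v_{t-1}^{(1-\gamma)/2}b_t^2\Big).
\]
By \eqref{eq:ab}, the expected sum of the right side is at most
\[
\frac\eta2\,\E\sum_t\Big(\frac1n\,v_t^{-(1+\gamma)/2}g_t^2\1_{Q_t}+\chi_{t-1}v_{t-1}^{(1-\gamma)/2}\1_{Q_t^c}\Big).
\]
A level $v\le M$ contributes at most $2v^{(1-\gamma)/2}$ through the first summand, by Lemma~\ref{lem:levels}(b). It contributes at most $v^{(1-\gamma)/2}$ through the second: once $Q_t$ fails, either the level has been left or $\chi$ is zero for the rest of the block. The cross terms therefore total at most $C\eta J$ in expectation. We sum over coordinates and use \eqref{eq:path}, $dJ\le K$ and $\eta_t\ge\eta/\sqrt{2n}$ to obtain
\begin{equation}\label{eq:weighted}
\E\sum_{t,i}v_{t-1,i}^{-\gamma/2}\,a_{t,i}^2\le C\sqrt n\,K.
\end{equation}

\emph{Step 3: removing the weights.}
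If $\gamma\ge0$, the weight in \eqref{eq:weighted} is at least $M^{-\gamma/2}$ whenever $a_{t,i}\ne0$. If $\gamma<0$, it is at least $\lambda^{\gamma_-/2}$ whenever $v_{t-1,i}\ge\lambda$. Smaller levels occur only if $\lambda>\epsilon$. For them, \eqref{eq:ab} and Lemma~\ref{lem:levels}(b) give, in each coordinate,
\[
\E\sum_ta_t^2\1_{v_{t-1}<\lambda}\le\E\sum_tg_t^2\1_{v_t<\lambda}\le2n\lambda.
\]
In both cases,
\begin{equation}\label{eq:a}
\E\sum_{t,i}a_{t,i}^2\le C\sqrt n\,K\lambda^{-\gamma_-/2}+2dn\lambda\1_{\lambda>\epsilon}.
\end{equation}

\emph{Step 4: the terms $b_t$.}
Fix a coordinate and let $A_t=Q_t^c\cap\{|g_t|>n^{-1/2}\}$. Splitting $b_t$ according to $A_t$ and applying Cauchy--Schwarz gives $b_t^2\le2/n+2\Prob_{t-1}(A_t)$. Suppose that $\chi_{t-1}=1$ and $A_t$ occurs. One possibility is $\chi_t=0$, which happens at most once in the block. Otherwise a new level $v_t\le M$ is entered, and $v_t\ge g_t^2/(2n)\ge1/(2n^2)$. By Lemma~\ref{lem:levels}(a) there are at most $1+\log_2(2Mn^2)$ such levels. Hence
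\begin{equation}\label{eq:b}
\E\sum_t\chi_{t-1}b_t^2\le2+2\big(2+\log_2(2Mn^2)\big)\le C\sqrt n .
\end{equation}

\emph{Step 5: summation.}
We have $\chi_{t-1}\nabla_{t,i}^2\le2a_{t,i}^2+2\chi_{t-1}b_{t,i}^2$. The omitted time $t=n$ contributes at most $d$. Since $d\le CK$ and $\lambda\le1$, \eqref{eq:a} and \eqref{eq:b} yield
\[
\sum_{t=n}^{n'}\E\big[\chi_{t-1}\|\nabla_t\|^2\big]\le C\sqrt n\,K\lambda^{-\gamma_-/2}+4dn\lambda\1_{\lambda>\epsilon}.
\]
Summing over blocks and dividing by $T$ proves \eqref{eq:main}. The cutoff $M$ entered only through powers of $M$ and through $\log M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonconvex}]
With bounded gradients take $M=2$, so that $\chi_t=1$ for all $t$ by Lemma~\ref{lem:levels}(d). The table follows from $\lambda=\epsilon$ and, for $\gamma<0$, also from $\lambda=\max\{\epsilon,T^{-1/(2+|\gamma|)}\}$.

Under (N) alone, Lemma~\ref{lem:levels}(d) and Markov's inequality give $\Prob(\chi_{\hat t-1}=0)\le C_0d/M$, with $C_0\ge1$ depending only on $\gamma$. Take $M=2C_0d/\zeta$. By \eqref{eq:main}, $\chi_{\hat t-1}\|\nabla_{\hat t}\|^2$ exceeds $2C\Psi/\zeta$ with probability at most $\zeta/2$. A union bound finishes the proof.
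\end{proof}

\paragraph{Remark (other schedules).}
The block estimates use only that $\eta_t$ is non-increasing and within constant factors of $\eta/\sqrt n$. Bias-corrected momentum corresponds to the schedule $\eta_t/(1-\beta^t)$, so both theorems hold for it with $C$ depending also on $\beta$. For $\eta_t=\eta t^{-\nu}$ with $\nu\in(0,1)$, apply the block estimates with $\eta n^{1/2-\nu}$ in place of $\eta$. Every term is a positive power of $n$, so the sums over blocks remain geometric. Both theorems thus hold with $\eta T^{1/2-\nu}$ in place of $\eta$, and with $C$ depending also on $\nu$.

\paragraph{Remark (objectives unbounded above).}
Suppose that $\|g_t\|_\infty\le1$ and that $f$ is only bounded below. Let $K_0=\frac d{1-\beta}(L\eta I_\epsilon(\gamma)+J)$. Now $\tau=n'$. If we keep the function values from Lemma~\ref{lem:descent}, Steps 1 and 2 give
\[
0\le\E\sum_{t,i}\eta_tv_{t-1,i}^{-\gamma/2}a_{t,i}^2\le\E[f(\theta_{n+1})-f(\theta_{n'+1})]+C\eta K_0.
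\]
The step at $t=n$ raises $f$ by at most $\|u_n\|_1+\frac L2\|u_n\|^2\le C\eta K_0$. Hence $\E f$ grows by at most $C\eta K_0$ per block, and Theorem~\ref{thm:nonconvex} holds with $\Delta$ replaced by $f(\theta_1)-\inf f+C\eta K_0\ln(eT)$.

\section{Theorem~\ref{thm:lower} in main paper}\label{app:lower}

All instances start at the origin. On the paths that we use, each coordinate sees gradients of constant magnitude, so calibration determines $v_t$.

\begin{lemma}\label{lem:alternate}
Let $\F=[-1,1]$ and $s>0$. Starting from position $0$ and momentum $0$, present $2N$ linear losses with slopes $s,-s,s,-s,\dots$. If all step sizes are at least $\alpha$, the regret on these rounds against the point $0$ is at least $Ns\min\{1,(1-\beta)^2\alpha s\}$.
\end{lemma}

\begin{proof}
The $j$th momentum equals the $j$th slope times $(1-\beta)(1-(-\beta)^j)/(1+\beta)$, and this factor is at least $(1-\beta)^2$. The moves therefore alternate in direction. Each has length at least $h=\min\{1,(1-\beta)^2\alpha s\}$ after projection. Indeed, the first move has room $1$, and each later move has at least the room vacated by the previous one. Each pair of rounds with slopes $s,-s$ costs $s(\theta_t-\theta_{t+1})\ge sh$.
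\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
It suffices to give one instance for each of the two terms.

For the first term let $\F=\{(x,x):|x|\le1\}$ and use linear losses with $g_t=(\xi_t,0)$. For $t\le T/2$ the $\xi_t$ are independent uniform signs. For $t>T/2$ they all equal one further independent uniform sign $\xi$. Write $\theta_t=(x_t,x_t)$. The projection moves $x_t$ by $-m_{t,1}/(\alpha_{t,1}^{-1}+\alpha_{t,2}^{-1})$ and clips the result to $[-1,1]$. Since $v_t=(1+\epsilon,\epsilon)$, for $t>T/2$ we have
\[
|x_{t+1}-x_t|\le\min\{\alpha_{t,1},\alpha_{t,2}\}\le\kappa:=\sqrt2\,\omega\,\epsilon^{\gamma_-/2}.
\]
Compare with the point $(-\xi,-\xi)$. The first half has expected regret $0$. Round $t=T/2+1+j$ has regret $1+\xi x_t\ge0$. Its expectation is at least $1-j\kappa$, because $x_{T/2+1}$ is independent of $\xi$. Summing over $0\le j\le\min\{T/2-1,1/(2\kappa)\}$ gives expected regret at least $\frac14\min\{T,1/\kappa\}$. Some sign sequence attains this value.

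For the second term, Lemma~\ref{lem:alternate} gives, for every $s\in(0,1]$,
\[
R_T\ge\tfrac T2\,s\min\{1,(1-\beta)^2\omega s(s^2+\epsilon)^{-\gamma/2}\}.
\]
The choice $s=1$ gives $cT\min\{1,\omega\}$, which suffices if $\gamma\le2$ or $\omega\ge1$. Otherwise take $s=\max\{\sqrt\epsilon,\omega^{1/(\gamma-1)}\}$. Then $s^2+\epsilon\le2s^2$ and $\omega s^{1-\gamma}\le1$, so $R_T\ge cT\omega s^{2-\gamma}=cT\Phi$.
\end{proof}

For the non-convex instances, define $H$ by $H(0)=0$ and $H'(z)=\min\{1,(2-|z|)_+\}$. Then $H(z)=z$ on $[-1,1]$, $|H|\le3/2$, $|H'|\le1$, and $H'$ is $1$-Lipschitz. A \emph{sign oracle} for a coordinate returns $\pm1$, with mean equal to the partial derivative.

\begin{lemma}\label{lem:track}
Let $\gamma\ge0$ and $\delta\in(0,1]$. Suppose that a coordinate $x$ of an unconstrained calibrated method receives independent signs of mean $-\delta$. Then $\bar x_t=\E x_t$ satisfies
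\[
\bar x_{t+1}-\bar x_t=\eta_t(1-\beta^t)\,\delta\,(1+\epsilon)^{-\gamma/2},
\qquad
\E\max_{t\le T}|x_t-\bar x_t|\le2\eta\sqrt{(1-\delta^2)\ln(eT)}.
\]
\end{lemma}

\begin{proof}
We have $v_t=1+\epsilon$ and $\E m_t=-(1-\beta^t)\delta$, which gives the first claim. The variables $\xi_j=g_j+\delta$ are independent and centered, with variance $1-\delta^2$, and
\[
x_{t+1}-\bar x_{t+1}=-(1+\epsilon)^{-\gamma/2}(1-\beta)\sum_{\ell\ge0}\beta^\ell\sum_{1\le j\le t-\ell}\eta_{j+\ell}\,\xi_j.
\]
For each $\ell$, the inner sums form a martingale of variance at most $(1-\delta^2)\eta^2\ln(eT)$. Apply Doob's $L^2$ inequality to each of them, and use $(1-\beta)\sum_\ell\beta^\ell=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $f(x)=H(-\delta x)$, where
\[
\delta^2=c_0\min\{\epsilon^{-\gamma_-/2}T^{-1/2},\,T^{-1/(2+\gamma_-)}\}
\]
and $c_0\le1$ is small in terms of $\gamma$ and $\eta$. We have $f'(x)=-\delta$ as long as $|\delta x|\le1$.

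If $\gamma\le0$, use exact gradients. By induction on $t\le T$,
\[
|\delta x_t|\le2\eta\sqrt T\,\delta^2(\delta^2+\epsilon)^{\gamma_-/2}\le2^{1+\gamma_-/2}\eta c_0\le1.
\]
Hence $S_T=\delta^2$.

If $\gamma>0$, use the sign oracle. Couple the run with the process of Lemma~\ref{lem:track} until $|\delta x_t|>1$. For that process, $0\le\delta\bar x_t\le2\eta c_0\le1/2$. Since $\ln(eT)\le2\sqrt T$, also $\delta\,\E\max_t|x_t-\bar x_t|\le2\eta\sqrt{2c_0}\le1/4$. By Markov's inequality, with probability at least $1/2$ we have $|\delta x_t|\le1$ for all $t\le T$. Hence $S_T\ge\delta^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We add a coordinate $y$ whose partial derivative is tiny at every iterate. Between its iterates the function rises by exactly the amount that the coordinate $x$ descends on average.

Let $s=\sqrt\epsilon$, and let $\delta\in(0,1]$ satisfy $\delta^2\le q$. Define
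\[
h_t=\eta_t(1-\beta^t)\,s\,(2\epsilon)^{-\gamma/2},\qquad
y_1=0,\qquad y_{t+1}=y_t+h_t,\qquad
\mu=\frac{\delta^2}s\Big(\frac{2\epsilon}{1+\epsilon}\Big)^{\gamma/2}.
\]
The $y_t$ are the iterates of a coordinate that always receives the gradient $-s$. With $\bar x_t$ from Lemma~\ref{lem:track}, we have $\mu h_t=\delta(\bar x_{t+1}-\bar x_t)$. Define $B$ by $B(0)=0$,
\[
B'(y)=\mu-(\mu+s)\cos\frac{2\pi(y-y_t)}{h_t}\qquad\text{for }y\in[y_t,y_{t+1}],\ 1\le t\le T,
\]
and $B'(y)=-s$ elsewhere. Then $B'$ is continuous, and
\begin{equation}\label{eq:nodes}
B'(y_t)=-s,\qquad B(y_t)=\delta\bar x_t .
\end{equation}
We check the regularity of $B$. First, $\mu\le2^{\gamma/2}\delta^2\epsilon^{(\gamma-1)/2}$, so $|B'|\le2\mu+s\le1$ once $\epsilon\le\epsilon_0(\gamma)$. Second, $h_t\ge c\,\eta T^{-1/2}\epsilon^{(1-\gamma)/2}$ for $t\le T$. Therefore
\[
\frac\mu{h_t}\le\frac{C\delta^2}q\le C,\qquad\frac s{h_t}\le\frac{C\sqrt T\,\epsilon^{\gamma/2}}\eta\le C,
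\]
so $B'$ is $C$-Lipschitz. It follows that
\[
f(x,y)=H\big(B(y)-\delta x\big)
\]
has $\Delta\le3$, $L\le C$ and partial derivatives bounded by $1$.

Use the sign oracle for $x$ and the exact partial derivative for $y$. By \eqref{eq:nodes}, at a point $(x,y_t)$ with $\delta|x-\bar x_t|\le1$ the gradient is $(-\delta,-s)$. By induction, until $\delta|x_t-\bar x_t|>1$, the second coordinate follows $(y_t)$ and the first can be coupled with the process of Lemma~\ref{lem:track}.

If $q\ge1$, take $\delta=1$. Then $x_t=\bar x_t$ for all $t\le T$, and $S_T\ge1$. Otherwise take $\delta^2=\min\{q,(16\eta^2\ln(eT))^{-1}\}$. Lemma~\ref{lem:track} and Markov's inequality show that $\delta\max_t|x_t-\bar x_t|\le1$ with probability at least $1/2$. Hence $S_T\ge\delta^2/2$.

For the last claim, fix $T$. If $\eta\sqrt T\le1/2$, use $f(x)=H(-x)$ with exact gradients. The iterates travel at most $2\eta\sqrt T\le1$, so $S_T=1$. If $\eta\sqrt T>1/2$, then $q\ge\epsilon^{1-\gamma}/(2T)$ and $\eta^2\epsilon^{-\gamma}\ge\epsilon^{-\gamma}/(4T)$. The case $q\ge1$ therefore applies for all $\epsilon$ below a threshold that depends only on $T$ and $\gamma$.
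\end{proof}

\section{Theorem~\ref{thm:plain} in main paper}\label{app:plain}

\begin{proof}[Proof of (a)]
On a block, $v_t=p_k\in[\epsilon,2]$. Thus $\alpha_t$ is determined at time $n$, is non-increasing, and satisfies
\[
\frac{\eta\,\epsilon^{\gamma_-/2}}{C\sqrt n}\le\alpha_{t,i}\le\frac{C\eta\,\epsilon^{-\gamma_+/2}}{\sqrt n}.
\]
Also $\|m_t\|_\infty\le1$. Per block and coordinate, the two sums of Lemma~\ref{lem:regret} are at most $C\epsilon^{-\gamma_-/2}\sqrt n/\eta$ and $C\eta\epsilon^{-\gamma_+/2}\sqrt n$. Summing, and absorbing $\bar\beta dD$ as before, gives the regret bound.

For $n<t\le n'$ we have $\E\ip{\nabla_t}{\alpha_tg_t}=\E\ip{\nabla_t}{\alpha_t\nabla_t}$. Lemma~\ref{lem:descent} with $\tau=n'$ gives
\[
\frac{\eta\,\epsilon^{\gamma_-/2}}{C\sqrt n}\sum_{t=n+1}^{n'}\E\|\nabla_t\|^2\le\Delta+\frac{Cd}{1-\beta}\Big(L\eta^2\epsilon^{-\gamma_+}+\frac{\eta\,\epsilon^{-\gamma_+/2}}{\sqrt n}\Big).
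\]
Rearrange, add $\|\nabla_n\|^2\le d$, and sum over the at most $1+\log_2T$ blocks.
\end{proof}

\begin{proof}[Proof of (b)]
Both instances start at $0$ and have $g_t=0$ for $t\le n$. Hence $v_t=\epsilon$ for all $t\le T$, and $\alpha_t\ge\eta\epsilon^{-\gamma/2}/\sqrt T$.

For the regret, let $\F=[-1,1]$. After time $n$, present $n-2$ alternating slopes $\pm1$ and one final zero loss. Lemma~\ref{lem:alternate} applies with $N=(n-2)/2\ge T/7$.

For stationarity, put $x_{n+1}=0$ and $x_{t+1}=x_t+\eta_t(1-\beta^{t-n})\epsilon^{-\gamma/2}$ for $n<t<T$. By the assumption on $T$, consecutive points are at least $1$ apart. Let $\phi(z)=-z(1-4z^2)_+^2$. This function is supported on $[-\frac12,\frac12]$, has a Lipschitz derivative, and satisfies $\phi'(0)=-1$ and $|\phi'|\le1$. Define
\[
f(x)=\sum_{t=n+2}^T\phi(|x|-x_t).
\]
The bumps have disjoint interiors and avoid $0$, so $L$ and $\Delta$ are absolute constants. The oracle is exact except at time $n+1$, when it is the sign oracle. If it returns $-1$, the method visits $x_{n+2},\dots,x_T$ and receives the gradient $-1$ at each of them. If it returns $+1$, the path is mirrored. In both cases $S_T=(n-2)/(2n-1)\ge2/7$.
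\end{proof}

\begin{proof}[Proof of (c)]
Take $f(x)=H(-x/2)$, start at $0$, and let $g_t$ equal $2f'(\theta_t)$ or $0$, each with probability $1/2$. On the event $g_1=0$ we have $w_0=\epsilon^\gamma$, so $w_k\ge2^{-k}\epsilon^\gamma$ by \eqref{eq:idu}. For $t$ in block $k$ this gives
\[
\alpha_t=\eta\,t^{-1/2}w_k^{-1/2}\le\eta\,\epsilon^{|\gamma|/2}.
\]
The iterates then travel at most $T\eta\epsilon^{|\gamma|/2}\le2$, so $|f'(\theta_t)|=1/2$ for all $t\le T$. The event has probability $1/2$, and hence $S_T\ge1/8$.
\end{proof}

\end{document}
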